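# The Critical Dimension For Prepivoted Two-Sample Tests Of Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two high dimensional mean vectors can be compared by prepivoting each coordinate and rejecting when some prepivot is extreme. We determine how large the dimension $p$ can be for normal data with unknown variances and comparable sample sizes $n,m$. Put $N=n+m$ and
$$p^*=2^{N/2}\Big(\frac{n+2m}{2n+m}\Big)^{(n-m)/2},$$
so that $p^*=2^n$ when $n=m$. Consider marginal tests that compare Welch's statistic with a critical value whose logarithm is an $e^{o(\sqrt N)}$-Lipschitz function of the log sample variance ratio. Such a test with asymptotically exact size for all variances exists if and only if $\log(p^*/p)/\sqrt N\to\infty$. The lower bound also covers any fixed number of rounds of parametric prepivoting of the likelihood ratio at the restricted estimate. An explicit prepivot attains the bound and has a Gumbel null limit under weak correlation. For $n=m$ and $p^{1/n}\to\kappa\in(2,\infty)$, we find the sharp exponential rate at which valid tests of this type must be conservative at equal variances.

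*keywords*: High dimensional mean test; Prepivoting; Behrens–Fisher problem; Large deviations; Limiting null distribution; Phase transition

## 1 Introduction

Gene expression and imaging studies often compare two small groups on a very large number of variables. Hotelling's statistic is then undefined. Tests based on sums of squares [1, 2] replace it when the differences are dense, and tests based on maxima [3] do so when they are sparse. A maximum needs marginal tail probabilities of order $1/p$ with small relative error, and this limits the dimension.

Ghosh, Ayyala and Hellebuyck [4] proposed to improve these tail probabilities by Beran's prepivoting [5, 6]. One of their motivations is that Welch's statistic is not pivotal even for normal data. They state a Gumbel limit for $\log p=o(N^2)$. Other work on marginal calibration has much smaller ranges. Under moment or tail conditions, Fan, Hall and Yao [7], Liu and Shao [8] and Chang, Shao and Zhou [9] obtain $\log p=o(N^{1/3})$ for normal calibration and $\log p=o(N^{1/2})$ for bootstrap calibration. Jirak and Peer [10] give corrections of every order when $p$ grows polynomially. These papers do not identify the dimension at which the unknown variance ratio itself prevents calibration.

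That question belongs to the Behrens–Fisher problem. Welch [11] constructed approximately similar tests whose critical value depends on the sample variance ratio. Linnik [12, 13] proved, under regularity conditions on the critical function, that exact similarity is impossible. His theorem concerns fixed sample sizes and does not exclude a vanishing relative error. Chambers [14] discusses a level, depending on the sample sizes, below which numerically computed critical regions cease to be nested. In the positive direction, Jensen [15] studied the modified likelihood root of Barndorff-Nielsen [16] in large deviation regions. Sugiura and Gupta [17] and Drton [18] analyzed the cubic likelihood equation, and Drton located the cusps of its discriminant.

We show that this cusp fixes the largest admissible dimension. Suppose the data are normal and $n/N$ converges in $(0,1)$, and let
$$p^*=2^{N/2}\Big(\frac{n+2m}{2n+m}\Big)^{(n-m)/2}. \tag{1}$$
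A regular marginal test with asymptotically exact size for all variances exists if and only if
$$\frac{\log(p^*/p)}{\sqrt N}\to\infty . \tag{2}$$
Here *regular* means either that the critical function satisfies a weak Lipschitz bound, or that the test never rejects far below the likelihood ratio threshold. Some restriction is necessary, because Scheffé's test [19] is exact at every level. To our knowledge, neither the threshold (1) nor the window (2) has been obtained before.

Section 2 gives the construction, the lower bound and a power result. Section 3 evaluates $p^*$ for some designs, and Section 4 contains closing remarks. All proofs are in the Appendix.

## 2 Methodology

Let $\mathbf X_1,\dots,\mathbf X_n$ and $\mathbf Y_1,\dots,\mathbf Y_m$ be independent $p$-variate random samples. We test
$$H_0:\boldsymbol\mu_x=\boldsymbol\mu_y\quad\text{vs.}\quad H_1:\boldsymbol\mu_x\ne\boldsymbol\mu_y .$$
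All parameters may depend on $N$. We assume throughout:

- **(A1)** Both populations are normal, with positive and unknown marginal variances.
- **(A2)** $n/N$ converges to a limit in $(0,1)$, and $p\to\infty$.

For a number $x\in[0,1]$ we write $\bar x=1-x$.

### 2.1 Overview On Marginal Tests

Fix a coordinate and drop its index. Let $\bar X,\bar Y$ be the sample means and $\hat\sigma_x^2,\hat\sigma_y^2$ the sample variances with divisors $n,m$. Set
$$u=\frac{\hat\sigma_x^2}{(\bar X-\bar Y)^2},\qquad v=\frac{\hat\sigma_y^2}{(\bar X-\bar Y)^2},\qquad \eta=\log\frac uv,\qquad R=\Big(\frac un+\frac vm\Big)^{-1/2}.$$
Thus $R$ is the absolute Welch statistic, the root used in [4]. The null law $P_\theta$ of $(u,v)$ depends only on
$$\theta=\frac{\sigma_x^2/n}{\sigma_x^2/n+\sigma_y^2/m}\in(0,1).$$

A *marginal test* flags a coordinate with probability $\varphi_N(u,v)\in[0,1]$. It is applied to every coordinate, with independent randomization, and rejects $H_0$ if any coordinate is flagged. Any rule invariant under a common affine change of the two samples takes this form after conditioning on the sufficient statistics.

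Fix $\alpha\in(0,1)$. We call the test *calibrated* if its null rejection probability tends to $\alpha$ for independent coordinates and every choice of variances. Let $\beta_N(\theta)=E_\theta\varphi_N$. The rejection probability is $1-\prod_i\{1-\beta_N(\theta_i)\}$, and the $\theta_i$ may all be equal. Hence calibration is equivalent to
$$\sup_{0<\theta<1}|p\beta_N(\theta)-\lambda|\to0,\qquad \lambda=-\log(1-\alpha). \tag{3}$$

### 2.2 Proposed Prepivot And Its Limiting Null Distribution

Let $M=(N-2)/2$ and $w=(n-1)/(N-2)$. Define
$$\ell(u,v)=\min_{0\le s\le1}\Big\{w\log\Big(1+\frac{s^2}u\Big)+\bar w\log\Big(1+\frac{\bar s^2}v\Big)\Big\}. \tag{4}$$
Then $2M\ell$ is the likelihood ratio statistic, with degrees of freedom in place of sample sizes. Let $s$ be the smallest minimizer in (4). It is a root of a cubic, and it is the restricted estimate of $\theta$. Put
$$\tau=\frac{ws}{u+s^2},\qquad D=1-\frac{2\tau s\bar s}{w\bar w},\qquad \ell^*=\log2-(w-\bar w)\log\frac{1+w}{1+\bar w}.$$
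Note that $M\ell^*=\log p^*+O(1)$. Lemma A.1 shows that $D>0$ when $\ell<\ell^*$. Our estimated tail probability is
$$\Pi=\frac{2\sqrt D}{1+D}\,\frac{e^{-M\ell}}{\sqrt{\pi M\tau}}\quad\text{if }\ell<\ell^*,\qquad \Pi=e^{-M\ell}\quad\text{otherwise}. \tag{5}$$
Only small values of $\Pi$ are used, and $1-\Pi$ plays the role of the prepivoted root.

Formula (5) is a Laplace-type approximation in the tradition of [15, 16]. The point of the next theorem is that it holds uniformly over all variance ratios, down to the smallest levels that the lower bound permits.

**Theorem 2.1.** Assume (A1)–(A2). If $\alpha_N\to0$ and $\log(p^*\alpha_N)/\sqrt N\to\infty$, then
$$\sup_{0<\theta<1}\Big|\frac{P_\theta(\Pi<\alpha_N)}{\alpha_N}-1\Big|\to0 .$$
For large $N$, the region $\{\Pi<\alpha_N\}$ has the form $\{R>h_N(\eta)\}$ with $\log h_N$ 1-Lipschitz. On this region, $M\ell\ge\log(1/\alpha_N)-O(\log N)$.

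To allow dependence, we impose conditions of the kind used in [3] on the correlation matrix $(\rho_{ij})$ of each population:

- **(A3)** $\max_{i\ne j}|\rho_{ij}|\le r_1$ and $\max_j\sum_i\rho_{ij}^2\le r_2$, for constants $r_1<1$ and $r_2<\infty$.

Let $\Pi_i$ be the value of (5) in coordinate $i$, and let $T=-\log(p\min_i\Pi_i)$.

**Theorem 2.2.** Under $H_0$, (A1)–(A3) and (2), we have $P(T\le x)\to\exp(-e^{-x})$ for every $x\in\mathbb R$.

The proposed test rejects when $T>-\log\lambda$.

### 2.3 The Lower Bound

We call a marginal test *regular* if it satisfies at least one of the following conditions.

- **(R1)** It flags exactly when $R>h_N(\eta)$, where $\log h_N$ is Lipschitz with constant at most $\exp\{o(\sqrt N)\}$.
- **(R2)** For some $\varepsilon_N\to0$, we have $\varphi_N=0$ wherever $M\ell<\min(\log p,M)-\varepsilon_N\sqrt N$.

Condition (R1) describes tests of the form studied by Welch and Linnik, and it allows any polynomial Lipschitz constant. Condition (R2) allows randomization and requires no smoothness.

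**Theorem 2.3.** Assume (A1)–(A2). A regular calibrated marginal test exists if and only if (2) holds. In that case the proposed test is calibrated and satisfies both (R1) and (R2) for large $N$.

For $n=m$, regular calibration is therefore possible at $p\sim2^{n-n^{0.51}}$. It is impossible at $p\sim2^{n-K\sqrt n}$, however large the constant $K$ is.

The obstruction occurs near one value of the nuisance parameter, $\theta^*=(1+w)/3$. On a level curve of $\ell$ below $\ell^*$, every $\theta$ is the restricted estimate at one point. The size at $\theta$ can be adjusted by moving the boundary near that point. Above $\ell^*$, the value $\theta^*$ is never the restricted estimate. In this respect $\ell^*$ resembles the critical radius in Hotelling's tube formula [20].

Inside the critical window, calibration would produce a random variable whose cumulant generating function is a quartic polynomial. An elementary case of Marcinkiewicz's theorem [21] excludes this.

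Iterating Beran's construction does not remove the obstruction. Put $\Pi^{(0)}=e^{-M\ell}$ and prepivot at the restricted estimate, as in [6, 22]:
$$\Pi^{(k+1)}(u,v)=P_{s(u,v)}\{\Pi^{(k)}(U,V)\le\Pi^{(k)}(u,v)\},$$
where $(U,V)$ is a fresh draw.

**Corollary 2.1.** Assume (A1)–(A2). For each fixed $k$, the test that flags when $\Pi^{(k)}<\lambda/p$ satisfies (R2). Hence it is not calibrated if (2) fails.

For equal sample sizes we can also measure the failure beyond the threshold.

**Theorem 2.4.** Assume (A1), independent coordinates, $n=m$ and $p^{1/n}\to\kappa\in(2,\infty)$. Let a marginal test flag when $R>h_N(\eta)$, where $\log h_N$ has Lipschitz constant at most $e^{o(N)}$. Suppose its null rejection probability is at most $\alpha+o(1)$, uniformly in the variances. If $\sigma_{xi}=\sigma_{yi}$ for all $i$, that probability is at most
$$\Big\{\frac{4\kappa}{4+\kappa^2}+o(1)\Big\}^n .$$
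Some test satisfying these hypotheses attains the bound.

At $p=3^n$, for example, the size at equal variances is at most $(12/13+o(1))^n$.

### 2.4 Power

For completeness we record the power of the proposed test. The argument is the standard one of Bahadur [23] and Ingster and Suslina [24]. With $\nu_i=\mu_{xi}-\mu_{yi}$, let
$$\mathcal K_i=\min_{0\le s\le1}\Big\{\frac n2\log\Big(1+\frac{s^2\nu_i^2}{\sigma_{xi}^2}\Big)+\frac m2\log\Big(1+\frac{\bar s^2\nu_i^2}{\sigma_{yi}^2}\Big)\Big\}.$$

**Proposition 2.1.** Assume (A1)–(A2) and fix $\varepsilon\in(0,1)$.

(i) If $\max_i\mathcal K_i\ge(1+\varepsilon)\log p$, the power of the proposed test tends to one.

(ii) Take any parameters for one coordinate with $\mathcal K\le(1-\varepsilon)\log p$. There is a normal null law with i.i.d. coordinates such that giving one uniformly chosen coordinate these parameters changes the law by $o(1)$ in total variation.

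In (ii), take $\mu_x=1$, $\mu_y=0$, $\sigma_x=\sigma_y=1/N$ and $\log p\sim N^{3/2}$. The standardized signal has order $N^{3/2}$, far above $\sqrt{\log p}$, while $\mathcal K=O(N\log N)$. Thus, when read for triangular arrays, the size and power statements in Theorems 2.2 and 2.3 of [4] cannot both hold on their stated range, for any test.

## 3 Numerical Illustration

The table gives $p^*$ for the designs considered in [4].

| Design | $(n,m)$ | Largest $p$ | $p^*$ |
|---|---|---|---|
| Simulation | (35, 35) | 3000 | $3.4\times10^{10}$ |
| Simulation | (60, 40) | 3000 | $3.0\times10^{14}$ |
| Colon tumor data | (40, 22) | 2000 | $3.7\times10^{8}$ |
| Embryonal tumor data | (10, 10) | 5597 | 1024 |

Studies with about ten subjects per group can have $p$ of the order of $p^*$. The table is only indicative, since the theorems are asymptotic and locate the threshold up to a factor $e^{O(\sqrt N)}$. We report no simulations.

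## 4 Discussion

For normal data, the unknown variance ratio alone limits regular marginal calibration, and (2) is the exact condition. The impossibility result applies to any larger model containing the normal laws, whereas the construction uses normality.

The lower bound concerns asymptotically exact size, so conservative tests remain available above $p^*$. It does not cover procedures that pool information across coordinates. We do not know whether the rate $\exp\{o(\sqrt N)\}$ in (R1) can be enlarged.

## Appendix

Below, $c$ and $C$ are positive constants that do not depend on $N$, $\theta$ or the data. Their values may change from line to line.

**The null density.** Put
$$(a_\theta,b_\theta,\tau_\theta)=\frac{(u/\theta,\ v/\bar\theta,\ 1)}{1+u/\theta+v/\bar\theta},\qquad \Lambda_\theta=w\log\frac w{a_\theta}+\bar w\log\frac{\bar w}{b_\theta}.$$
Under $P_\theta$, this triple is Dirichlet$(Mw,M\bar w,1/2)$. By a change of variables and Stirling's formula, $(\log u,\log v)$ has density
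$$f_\theta=C_M\,\tau_\theta^{1/2}e^{-M\Lambda_\theta},\qquad C_M\sim\frac{M\sqrt{w\bar w}}{\pi\sqrt2}. \tag{6}$$
The Dirichlet integral with parameters $(w,\bar w,1/2)$ gives $E_\theta e^{(M-1)\Lambda_\theta}\le CM$. Hence
$$P_\theta(\Lambda_\theta\ge x)\le CMe^{-(M-1)x}. \tag{7}$$
For fixed $\theta$,
$$d\Lambda_\theta=(a_\theta-w)\,d\log u+(b_\theta-\bar w)\,d\log v. \tag{8}$$
In particular, $\log f_\theta$ is $CM$-Lipschitz in $(\log u,\log v)$.

Primes on $\Lambda$ denote derivatives in $\theta$. We have $\Lambda'_\theta=(w-a_\theta)/\theta-(\bar w-b_\theta)/\bar\theta$, which yields
$$a_\theta=w-\tau_\theta\theta-\theta\bar\theta\Lambda'_\theta,\qquad b_\theta=\bar w-\tau_\theta\bar\theta+\theta\bar\theta\Lambda'_\theta, \tag{9}$$
$$\Lambda'_\theta=\frac{\tau_\theta}{(\theta\bar\theta)^2}\big\{\theta^3-(1+w)\theta^2+(w+\bar wu+wv)\theta-\bar wu\big\}. \tag{10}$$
On $[1/4,3/4]$, the first four derivatives of $\Lambda_\theta$ are bounded uniformly in $(u,v)$. Substituting (9) into
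$$\Lambda''_\theta=\frac{2a_\theta-w}{\theta^2}+\frac{2b_\theta-\bar w}{\bar\theta^2}-\Big(\frac{a_\theta}\theta-\frac{b_\theta}{\bar\theta}\Big)^2$$
gives, on that interval,
$$\Lambda''_\theta=\frac{w\bar w-2\tau_\theta\theta\bar\theta}{(\theta\bar\theta)^2}+O(|\Lambda'_\theta|). \tag{11}$$

The function minimized in (4) has its minimum in $(0,1)$, and its stationary points are the roots of the cubic in (10). At a root $s$, equation (9) gives $\tau_s=ws/(u+s^2)=\tau$ and
$$u=\frac{sa}\tau,\qquad v=\frac{\bar sb}\tau,\qquad\text{where } a=w-\tau s,\quad b=\bar w-\tau\bar s. \tag{12}$$
That function and $\Lambda_s$ then have the common value
$$L(s,\tau)=w\log(w/a)+\bar w\log(\bar w/b).$$
Conversely, whenever $\tau,a,b>0$, formula (12) defines a point at which $s$ is stationary. Since $\Lambda_\theta\to\infty$ at both endpoints,
$$\ell=\min_\theta\Lambda_\theta .$$
Finally, $L\le2\tau$ when $\tau\le\min(w,\bar w)/2$. So $\tau\ge c\min(\ell,1)$ at any minimizer.

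### Proof of Theorem 2.1

We need two lemmas.

**Lemma A.1.** For $0<x<\ell^*$ and $\xi\in\mathbb R$, put $s=e^\xi/(1+e^\xi)$, solve $L(s,\tau)=x$, and define $(u,v)$ by (12). This is a diffeomorphism onto $\{\ell<\ell^*\}$. Moreover, $\ell(u,v)=x$, with unique minimizer $s$. In the coordinates $(\ell,\xi)$ the following hold.

(a) We have $c\ell\le\tau\le\ell$ and $c\{\ell^*-\ell+(s-\theta^*)^2\}\le D\le1$. The derivatives $\partial_\xi\log\tau$, $\partial_\xi\sqrt D$, $\partial_\ell\tau$, $\partial_\ell D$ and $\partial_\ell\eta$ are bounded.

(b) We have $\partial_\xi\eta=J$, where $J=2D/(1+D)$, and $d\ell=-\tau(d\log v+s\,d\eta)$. The absolute Jacobian of $(\log u,\log v)$ is $J/\tau$.

(c) Put $\delta=\xi-\log(\theta/\bar\theta)$ and $\Delta=\Lambda_\theta-\ell$. Then
$$|\log(\tau_\theta/\tau)|\le|\delta|,\qquad \partial_\xi\Delta=w\bar wD\,\delta\,e^{O(|\delta|)},\qquad \Delta\ge c|\delta|-C .$$

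*Proof.* For fixed $s$, the function $L$ increases from $0$ to $\infty$ in $\tau$, so the map is well defined. We first prove (a)–(c) with $x$ in place of $\ell$.

(a) Both terms of $L$ are nonnegative and $x<\log2$, so $a,b\ge c$. Therefore
$$\partial_\tau L=\frac{ws}a+\frac{\bar w\bar s}b\in[1,C],\qquad \partial_sL=\tau\Big(\frac wa-\frac{\bar w}b\Big)=O(\tau),$$
and the second derivatives of $L$ are bounded. This gives the bounds on $\tau$ and all the derivative bounds except that for $\sqrt D$. It also gives $|\partial_\xi^2D|\le C$.

The quantity $D$ vanishes at $\tau=w\bar w/(2s\bar s)$, where $L$ equals
$$F(s)=-w\log\Big(1-\frac{\bar w}{2\bar s}\Big)-\bar w\log\Big(1-\frac w{2s}\Big).$$
We set $F=\infty$ outside $(w/2,1-\bar w/2)$. Inside this interval,
$$F'(s)=\frac{w\bar w}{\bar s(2\bar s-\bar w)}-\frac{w\bar w}{s(2s-w)},\qquad F''\ge2w\bar w .$$
Substitution gives $F'(\theta^*)=0$ and $F(\theta^*)=\ell^*$. Thus $\ell^*\ge c$ and $F(s)\ge\ell^*+w\bar w(s-\theta^*)^2>x$, so $D>0$.

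If $D$ is below a small constant, then $w\bar w/(2s\bar s)=\tau/(1-D)$ is within $2D$ of $\tau$. Hence $F(s)-x\le CD$, which is the lower bound on $D$. For larger $D$ that bound is trivial. A positive function on $\mathbb R$ with $|D''|\le C$ satisfies $(D')^2\le2CD$, so $\partial_\xi\sqrt D$ is bounded.

(b) Hold $x$ fixed and put $z=\log(b/a)$. Then $d\log a=-\bar w\,dz$ and $d\log b=w\,dz$. From $\xi=\log\{(w-a)/(\bar w-b)\}$ we get
$$d\xi=\frac{H}{\tau s\bar s}\,dz,\qquad H=\bar wa\bar s+wbs=w\bar w-\tau s\bar s=\frac{w\bar w(1+D)}2 .$$
As $\eta=\xi-z$, it follows that $\partial_\xi\eta=1-\tau s\bar s/H=J$.

Now let $x$ vary. Since $x=\Lambda_s$ and $\Lambda'_s=0$, equation (8) gives $dx=-\tau(s\,d\log u+\bar s\,d\log v)$. This is the stated differential, and the Jacobian follows.

(c) Let $g_1=s/\theta=s+\bar se^\delta$, $g_2=\bar s/\bar\theta=\bar s+se^{-\delta}$ and $Z=\tau+ag_1+bg_2$. Then
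$$(a_\theta,b_\theta,\tau_\theta)=(ag_1,bg_2,\tau)/Z .$$
Because $\tau+a+b=1$, we have $|\log Z|\le|\delta|$. By (b), $\partial_\xi\log u=\bar sJ$ and $\partial_\xi\log v=-sJ$. So (8) gives
$$\partial_\xi\Lambda_\theta=\frac JZ\big\{\bar wa\bar s(e^\delta-1)+wbs(1-e^{-\delta})\big\}=JH\,\delta\,e^{O(|\delta|)},$$
and $JH=w\bar wD$. For the last claim, note that $\Lambda_\theta\ge\min(w,\bar w)|\log(a_\theta/b_\theta)|-\log2$ and $\log(a_\theta/b_\theta)=\delta+O(1)$.

It remains to identify the map. At $\delta=0$ we have $\Lambda_\theta=x$, and $\partial_\xi\Lambda_\theta$ has the sign of $\delta$. Hence $\Lambda_\theta>x$ whenever $\theta\ne s$. So $\ell=x$, the minimizer is unique, and the map is injective.

Since $\eta-\xi$ is bounded, each curve $x=\text{const}$ meets every ray $\eta=\text{const}$. As $\ell$ is strictly monotone along rays, the map is onto $\{\ell<\ell^*\}$. Its Jacobian does not vanish, by (b). ∎

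Let $\omega\to\infty$ and $I=[\omega/M,\ \ell^*-\omega/\sqrt M]$. By (5), (6) and Lemma A.1(b), the density of $(\ell,\xi)$ on $\{\ell<\ell^*\}$ is
$$(1+o(1))\,M\,\Pi\,\Psi,\qquad \Psi=\Big(\frac{Mw\bar wD}{2\pi}\cdot\frac{\tau_\theta}\tau\Big)^{1/2}e^{-M\Delta}. \tag{13}$$
Let $D_0$ and $\Pi_0$ denote the values at the same $\ell$ and at $\delta=0$. Put $\varrho=\Pi/\Pi_0$.

**Lemma A.2.** For $j=-1,0,1$, we have $\int\varrho^j\Psi\,d\xi\to1$, uniformly in $\ell\in I$ and $\theta\in(0,1)$.

*Proof.* By Lemma A.1, $MD_0^2\ge c\omega^2\to\infty$ and $|\sqrt D-\sqrt{D_0}|\le C|\delta|$. Also
$$\varrho^j\Psi\le Ce^{C|\delta|}\sqrt{MD_0}\,(D/D_0)^{(j+1)/2}e^{-M\Delta}.$$
Fix $K$ and put $\delta_1=K/\sqrt{MD_0}$, which is $o(\sqrt{D_0})$.

On $|\delta|\le\delta_1$, we have $D/D_0\to1$, $\varrho\to1$ and $\Delta=(1+o(1))w\bar wD_0\delta^2/2$. This range contributes $2\Phi(K\sqrt{w\bar w})-1+o(1)$.

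For a large constant $C_1$, the integrand on $|\delta|\ge C_1$ is at most $M^Ce^{-cM|\delta|}$. This range contributes $o(1)$.

On the remaining range, the integrand is at most
$$C\sqrt{MD_0}\,(D/D_0+1_E)\,e^{-M\Delta},\qquad E=\{D<c_1D_0\},$$
where $c_1\le1/4$ is a small fixed constant. Here $D\le C|\partial_\xi\Delta|/\delta_1$, and $\Delta$ is monotone on each side of $\delta=0$. So the first term integrates to at most $C\sqrt{M/D_0}/(M\delta_1)=C/K$.

If $c_1$ is small enough, Lemma A.1(a) gives $|s-\theta^*|\le\sqrt{D_0}/4$ on $E$. Since $\theta^*\in[1/3,2/3]$, the set $E$ has $\xi$-length at most $C\sqrt{D_0}$. Further, $D\ge D_0/4$ on an interval $|\delta|\le c\sqrt{D_0}$. The set $E$ lies outside this interval, so $\Delta\ge cD_0^2$ on $E$. The second term thus contributes at most $C\sqrt MD_0e^{-cMD_0^2}=o(1)$. Let $K\to\infty$. ∎

We now prove the theorem. Choose $\omega\to\infty$ so slowly that
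$$\omega=o(\log(1/\alpha_N)),\qquad \omega=o(\sqrt M),\qquad 2\omega\sqrt M\le M\ell^*+\log\alpha_N .$$
For $\ell\le\min I$, we have $\Pi\ge ce^{-\omega}/\sqrt\omega$, so $\Pi/\alpha_N\to\infty$. For $\ell\ge\max I$, we have $\Pi\le e^{-M\ell}\le\alpha_Ne^{-\omega\sqrt M}$. By (7), this second event has probability $o(\alpha_N)$. On $I$, Lemma A.1(a) gives
$$\partial_\ell\log\Pi=-M+O(1/D+1/\ell)=-M(1+o(1)),\qquad \partial_\xi\log\Pi=O(D^{-1/2}). \tag{14}$$

Take any sequence $\theta=\theta_N$, and substitute $y=\Pi_0/\alpha_N$ for $\ell$ in (13). This gives
$$\frac{P_\theta(\Pi<\alpha_N)}{\alpha_N}=(1+o(1))\int\Big\{\int\varrho\,1(y\varrho<1)\,\Psi\,d\xi\Big\}dy+o(1),$$
where the range of $y$ exhausts $(0,\infty)$.

Lemma A.2 gives $\int(\varrho-1)^2\varrho^{-1}\Psi\,d\xi\to0$. By Cauchy–Schwarz, $\int|\varrho-1|\Psi\,d\xi\to0$. So the inner integral tends to $1(y<1)$ for $y\ne1$. It is at most $2\min(1,y^{-2})$ for large $N$, because $\varrho\,1(y\varrho<1)\le\min(\varrho,y^{-2}\varrho^{-1})$. Dominated convergence proves the first claim.

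On $I$ we have $D^{-3/2}=o(M\tau)$. Indeed, $M\tau\to\infty$, and if $D<1/2$ then $\tau\ge c$ while $D^{-3/2}=o(M^{3/4})$. Lemma A.1 gives $J\,d\xi=d\eta+O(1)\,d\ell$ with $J\ge D$. Hence (14) becomes
$$d\log\Pi=M\tau\big\{(1+o(1))\,d\log v+(s+o(1))\,d\eta\big\}.$$
Together with the bounds outside $I$, this shows that the region is $\{\log v<\phi(\eta)\}$, with $\phi'=-s+o(1)$. Since
$$-2\log R=\log v+\log(e^\eta/n+1/m), \tag{15}$$
we get $|(\log h_N)'|\le1/2+o(1)$. The last claim follows from $\Pi\ge cM^{-3/4}e^{-M\ell}$ on $I$ and $e^{-M\ell}\le\alpha_N$ above $I$. ∎

### Proof of Theorem 2.2

We use Theorem 1 of Chen, Dafnis and Paouris [25], applied to indicators. Let $\zeta_1,\dots,\zeta_k$ be jointly Gaussian vectors, each standard, with joint covariance $\Gamma$. Let the event $E_i$ depend only on $\zeta_i$, and let $q_i>0$. If $\Gamma\preceq\operatorname{diag}(q_1\mathrm{Id},\dots,q_k\mathrm{Id})$, then
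$$P\Big(\bigcap_iE_i\Big)\le\prod_iP(E_i)^{1/q_i}.$$
The reverse matrix inequality gives the reverse conclusion.

Let $\zeta_i\in\mathbb R^N$ hold the standardized observations of coordinate $i$, and let $E_i=\{\Pi_i<e^{-x}/p\}$. By Theorem 2.1, $P(E_i)\sim e^{-x}/p$ uniformly in $i$. Join $i$ and $j$ if their correlation in either population exceeds $(\log p)^{-2}$ in absolute value. By (A3), this graph has degrees at most $2r_2(\log p)^4$.

Fix $k$. There are $(1+o(1))p^k/k!$ sets of size $k$ with no edge. For these, taking $q_i=1\pm k(\log p)^{-2}$ gives $P(\bigcap E_i)\sim(e^{-x}/p)^k$, uniformly.

There are at most $p^{d+o(1)}$ sets of size $k$ with $d<k$ connected components. From such a set, keep two indices of one component and one index of each other component. Take $q_i=1+r_1+o(1)$ for the pair and $q_i=1+o(1)$ for the rest. The probability is then at most $p^{-(d-1)-2/(1+r_1)+o(1)}$. As $r_1<1$, these sets contribute $o(1)$ in total.

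The factorial moments of $\sum_i1_{E_i}$ therefore converge to those of the Poisson law with mean $e^{-x}$. The event $\{T\le x\}$ is the event that this sum is zero. ∎

### Proof of Theorem 2.3

Sufficiency is Theorem 2.1 with $\alpha_N=\lambda/p$. For necessity we begin with a lemma.

**Lemma A.3.** Let a test flag on $\{R>h(\eta)\}$, with $\log h$ $K$-Lipschitz. Suppose it flags a point with $\ell\le x$, where $x$ is bounded away from zero. Then
$$\sup_\theta\beta_N(\theta)\ge\frac{c\,e^{-Mx}}{M(1+K)} .$$

*Proof.* Decrease $u$ and $v$ along their ray until $\ell=x$. The new point is flagged and has $\tau\ge c$. So $f_s\ge cMe^{-Mx}$ there, where $s$ is its minimizer.

By (15), the region is $\{\log v<\phi(\eta)\}$ with $\phi$ $(2K+1)$-Lipschitz. It therefore contains a set of area $c/\{M^2(1+K)\}$ within distance $C/M$ of the point, in logarithmic coordinates. On that set, $f_s$ changes by a bounded factor. ∎

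Suppose a regular test is calibrated and (2) fails. Put $\ell_0=\min(M^{-1}\log p,1)$. Since $\ell^*\le\log2$, we may pass to a subsequence on which
$$\sqrt M(\ell_0-\ell^*)\to\gamma\in(-\infty,\infty].$$
We claim that, uniformly over points with $\varphi_N>0$,
$$\ell\ge\ell_0-o(M^{-1/2}). \tag{16}$$
Under (R2) this is the definition. Under (R1), apply Lemma A.3 with $x=\ell_0-\varepsilon/\sqrt M$. A flagged point with $\ell\le x$ for infinitely many $N$ would contradict (3).

For fixed $z\in\mathbb R$, let $\theta_z=\theta^*+zM^{-1/4}$. Let $Q_z$ be the law with density $\varphi_Nf_{\theta_z}/\beta_N(\theta_z)$, that is, the null law given that the coordinate is flagged.

Take any deterministic $\tilde\theta$ with $\tilde\theta-\theta_z\to0$. By (3), the $Q_z$-mean of $f_{\tilde\theta}/f_{\theta_z}$ tends to one. Also $\tau_{\tilde\theta}/\tau_{\theta_z}\to1$ uniformly. Markov's inequality gives
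$$\{M(\Lambda_{\theta_z}-\Lambda_{\tilde\theta})\}_+=O_P(1)\quad\text{under }Q_z. \tag{17}$$
Taking $\tilde\theta=\theta_z\pm M^{-1/2}$ and using the bound on $\Lambda''$, we obtain
$$\Lambda'_{\theta_z}=O_P(M^{-1/2})\quad\text{under }Q_z. \tag{18}$$
Let $\tau^*=w\bar w/(2\theta^*\bar\theta^*)$, so that $L(\theta^*,\tau^*)=\ell^*$.

**Case 1: $\gamma=\infty$.** Work under $Q_0$ and fix $K$. Suppose that $|\Lambda'_{\theta^*}|\le K/\sqrt M$ and $\tau_{\theta^*}\le\tau^*+K/\sqrt M$. Then (9) gives $\Lambda_{\theta^*}\le\ell^*+CK/\sqrt M$, which (16) excludes for large $N$.

In view of (18), this shows that $\sqrt M(\tau_{\theta^*}-\tau^*)\to\infty$ in probability. By (11), $\sqrt M\Lambda''_{\theta^*}\to-\infty$ in probability. Since the fourth derivative is bounded,
$$M(2\Lambda_{\theta_0}-\Lambda_{\theta_1}-\Lambda_{\theta_{-1}})=-\sqrt M\Lambda''_{\theta^*}+O(1)\to\infty$$
in probability. This contradicts (17).

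**Case 2: $\gamma$ finite.** Now $M\ell_0=\log p$ for large $N$.

*Step 1: coordinates at the cusp.* Let $(u^*,v^*)$ be given by (12) at $(\theta^*,\tau^*)$. Because $3\theta^*=1+w$, the cubic in (10) equals
$$(\theta-\theta^*)^3+A(\theta-\theta^*)+B .$$
At $(u^*,v^*)$ we have $\Lambda'_{\theta^*}=0$, and (11) gives $\Lambda''_{\theta^*}=0$. So $A$ and $B$ vanish there, and
$$A=\bar w(u-u^*)+w(v-v^*),\qquad B=w\theta^*(v-v^*)-\bar w\bar\theta^*(u-u^*).$$
This change of variables has determinant $w\bar w$.

On $\{B=0\}$, formula (12) holds with $s=\theta^*$. It gives $A=w\bar w(1/\tau_{\theta^*}-1/\tau^*)$ and $\Lambda_{\theta^*}=L(\theta^*,\tau_{\theta^*})$. Hence, near $(u^*,v^*)$,
$$\Lambda_{\theta^*}=\ell^*-c_NA+O(A^2+|B|),\qquad c_N=\frac{\tau^{*2}\,\partial_\tau L(\theta^*,\tau^*)}{w\bar w}\to c_*>0. \tag{19}$$

*Step 2: localization.* Fix $z$ and work under $Q_z$. By (3) and (7), $\Lambda_{\theta_z}\le\ell_0+2M^{-1}\log M$ with probability tending to one. With (16), this gives
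$$\Lambda_{\theta_z}=\ell^*+\{\gamma+o_P(1)\}M^{-1/2}. \tag{20}$$
By (9), $\Lambda_\theta$ is a function of $(\theta,\Lambda'_\theta,\tau_\theta)$. This function is continuous, increasing in $\tau_\theta$, and equal to $L(\theta,\tau_\theta)$ when $\Lambda'_\theta=0$. Since $\partial_\tau L\ge1$, equations (18) and (20) force $\tau_{\theta_z}-\tau^*\to0$. Thus $(u,v)-(u^*,v^*)\to0$ and $A,B\to0$, all in probability.

Equations (10) and (18) now give $B=O_P(M^{-1/2}+M^{-1/4}|A|)$. Integrating (10) gives $\Lambda_{\theta_z}-\Lambda_{\theta^*}=o_P(M^{-1/2})$. Comparing (19) and (20), we find
$$\{c_*+o_P(1)\}A=-\{\gamma+o_P(1)\}M^{-1/2}+O_P(|B|). \tag{21}$$
It follows that $A=O_P(M^{-1/2})$.

*Step 3: tightness.* Put $W=M^{3/4}B$ and $G=\lim\tau^*/(\theta^*\bar\theta^*)^2>0$. For fixed $z_1,z_2$, equation (10) gives
$$M(\Lambda_{\theta_{z_2}}-\Lambda_{\theta_{z_1}})=\int_{z_1}^{z_2}\{G+o_P(1)\}\,(y^3+\sqrt MAy+W)\,dy,$$
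where the $o_P(1)$ is uniform in $y$. Take $z_1=z$ and $z_2=z\pm1$. Then (17) shows that $W=O_P(1)$. Now (21) gives $\sqrt MA\to A_*$ in probability, where $A_*=-\gamma/c_*$.

These conclusions hold under $Q_z$ for every $z$. Therefore, under both $Q_0$ and $Q_z$,
$$\log\frac{dQ_z}{dQ_0}=-G\Big(\frac{z^4}4+\frac{A_*z^2}2+zW\Big)+o_P(1). \tag{22}$$

*Step 4: contradiction.* By (22), $dQ_z/dQ_0$ is tight under $Q_z$. Hence it is uniformly integrable under $Q_0$. Pass to a subsequence on which $W$ converges in law under $Q_0$, with limit $W_\infty$. Since each $dQ_z/dQ_0$ has mean one,
$$E\,e^{-GzW_\infty}=\exp\Big\{G\Big(\frac{z^4}4+\frac{A_*z^2}2\Big)\Big\}\qquad\text{for all }z\in\mathbb R .$$
Both sides extend to entire functions, so the identity holds at $z=\mathrm iy$. There the left side has modulus at most one, while the right side tends to infinity as $y\to\infty$. This is a contradiction. ∎

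### Proof of Corollary 2.1

Let $g_k=\min(-M^{-1}\log\Pi^{(k)},1)$ and $\tilde\ell=\min(\ell,1)$. We show by induction that
$$|g_k-\tilde\ell|\le\epsilon_k=C_kM^{-1}\log M$$
everywhere, for constants $C_k\ge1$. This implies (R2). The case $k=0$ is immediate.

If $\Pi^{(k)}(U,V)\le\Pi^{(k)}(u,v)$, then $\ell(U,V)\ge\tilde\ell(u,v)-2\epsilon_k$. So (7) gives $g_{k+1}\ge\tilde\ell-C\epsilon_k$.

The reverse bound is trivial if $\ell\ge1-3\epsilon_k$. Otherwise, $\ell(U,V)\ge\ell+3\epsilon_k$ implies $\Pi^{(k)}(U,V)<\Pi^{(k)}(u,v)$. We find a point $(u',v')$ with
$$\ell(u',v')\ge\ell+3\epsilon_k,\qquad \Lambda_s(u',v')\le\ell+C\epsilon_k,\qquad \tau_s(u',v')\ge c/M .$$

If $\ell\le\ell^*/2$, take the point with coordinates $(\ell+3\epsilon_k,\xi)$ in Lemma A.1.

If $\ell>\ell^*/2$, multiply $u$ and $v$ by $e^{-K\epsilon_k}$, for a large constant $K$. For every candidate in (4), one of the two logarithms is at least $\ell^*/2$. So $\ell$ increases by at least $cK\epsilon_k$. By (8), $\Lambda_s$ increases by at most $K\epsilon_k$. The value $\tau_s\ge c$ also increases.

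Since $\ell$ decreases in $u$ and in $v$, we may integrate $f_s$ over the square of side $1/M$ whose upper right corner is $(\log u',\log v')$. This gives $\Pi^{(k+1)}\ge cM^{-3/2}e^{-M(\ell+C\epsilon_k)}$, which completes the induction. ∎

### Proof of Theorem 2.4

Here $w=1/2$ and $M=n-1$. The size assumption gives $\sup_\theta p\beta_N(\theta)=O(1)$. By Lemma A.3, every flagged point has $\ell\ge\log\kappa-o(1)$, which exceeds $\log2$ for large $n$.

Put $g=\sqrt{uv}$ and $q=(\sqrt u-\sqrt v)^2$. Then
$$e^{\Lambda_{1/2}}=1+\frac{1+2q}{4g},\qquad g^2e^{2\ell}=\min_s\big\{(g-s\bar s)^2+(\bar s\sqrt u+s\sqrt v)^2\big\}.$$
Choosing $s=\sqrt u/(\sqrt u+\sqrt v)$ in (4) gives $e^\ell\le1+1/(4g)$. So flagged points have $g<1/4$, and the equation $s\bar s=g$ has two solutions.

At these two solutions, the expression in braces has geometric mean $g(1+q)$. Therefore
$$e^{2\ell}\le\frac{1+q}g\le4(e^{\Lambda_{1/2}}-1).$$
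Every flagged point thus has $\Lambda_{1/2}\ge\log(1+\kappa^2/4)-o(1)$. By (7),
$$p\beta_N(1/2)\le\{4\kappa/(4+\kappa^2)+o(1)\}^n .$$

For sharpness, flag when $M\ell>\log p+2\log M$. By (7), $\sup_\theta p\beta_N(\theta)\to0$. As $\ell$ decreases in both arguments, the boundary $\log v=\phi(\eta)$ is 1-Lipschitz. By (15), so is $\log h_N$.

For fixed $u<\kappa^{-2}$, we have $e^{2\ell(u,u)}=1/u>\kappa^2$. So a fixed neighborhood of $(u,u)$ is flagged for large $n$. By (6), $\beta_N(1/2)\ge\{1+1/(4u)+o(1)\}^{-n}$. The rejection probability is asymptotic to $p\beta_N(1/2)$. Let $u\uparrow\kappa^{-2}$. ∎

### Proof of Proposition 2.1

(i) Consider a coordinate maximizing $\mathcal K_i$. Since $2\mathcal K\le\nu^2/(\sigma_x^2/n+\sigma_y^2/m)$, its standardized signal diverges. Hence $u\nu^2/\sigma_x^2\to1$ and $v\nu^2/\sigma_y^2\to1$ in probability.

The inequality $\log(1+tx)\ge t\log(1+x)$, valid for $t\in[0,1]$ and $x\ge0$, gives $M\ell\ge(1-o_P(1))\mathcal K$. Finally, $\Pi\le e^{-M\ell}$ once $M\ell$ is large. So $p\Pi\to0$ in probability.

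(ii) Let $s$ attain $\mathcal K$. Give each null coordinate the common mean $\mu_x-s\nu$ and the variances $\sigma_x^2+s^2\nu^2$ and $\sigma_y^2+\bar s^2\nu^2$. Let $\Xi_i$ be the log likelihood ratio of coordinate $i$, and let $P_1$ be the alternative law of that coordinate.

With $r=s^2\nu^2/\sigma_x^2$, one observation of the first sample contributes, under $P_1$,
$$\frac12\log(1+r)-\frac{Z^2}2+\frac{(Z+\sqrt r)^2}{2(1+r)},\qquad Z\sim N(0,1).$$
This has mean $\frac12\log(1+r)$ and variance $(r+r^2/2)/(1+r)^2\le\log(1+r)$. The second sample is analogous. So under $P_1$, $\Xi_i$ has mean $\mathcal K$ and variance at most $2\mathcal K$.

Truncating at $t=(1-\varepsilon/2)\log p$ and using Chebyshev's inequality gives
$$E_{H_0}\Big|\frac1p\sum_ie^{\Xi_i}-1\Big|\le2P_1(\Xi_1>t)+(e^t/p)^{1/2}\to0 .$$
The left side is twice the total variation distance. ∎
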